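# The Price of Capacity in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic assortment methods are often designed for the unconstrained problem and then adapted to a capacity limit. We ask how much an unconstrained solver, callable at arbitrary prices, can help with that step. With $n$ items and capacity $K$, an elementary rule loses a factor of at most $\min\{K,n/K\}\le\sqrt n$. For regular choice models, we prove that polynomially many calls to an exact solver improve this by at most a logarithmic factor. For mixed logit models, assuming Gap-ETH and $K\le n^c$ for a constant $c>0$, a polynomial-time algorithm with a solver of relative error $2^{-K}$ must lose a factor $\Omega(K)$. We also construct two classes of random utility models whose unconstrained problems have approximation schemes for every price vector. Under a capacity limit, the first has no constant-factor approximation unless FPT = W[1], and the second is hard to approximate within an almost polynomial factor under ETH. All bounds are worst-case and use exponentially spread prices.

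## 1 Introduction

A seller choosing an assortment must weigh the sales of each item against the demand it draws from the others. Usually the seller can display only $K$ items. Algorithms for this problem are often developed in two steps: first without the limit, then with it.

The second step has gone well for the standard choice models. The capacitated problem remains polynomial under multinomial logit (Rusmevichientong et al., 2010) and standard nested logit (Feldman & Topaloglu, 2015). Under the Markov chain model it has a constant-factor approximation (Désir et al., 2020).

Two lines of work seek a general method for this step. Udwani (2023) turns an unconstrained solver into a constant-factor capacitated algorithm for choice models that satisfy a compatibility condition. *Deep Assortment Optimization* (Anonymous) imposes no structure on the model. It minimizes the Lovász extension of the negated revenue and handles capacity by adding an exact penalty. This suggests a basic question: if the unconstrained problem can be solved for every price vector, can the capacitated problem be approximated well?

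We show that in general it cannot. There are three contributions.

1. **Exact solvers.** For regular choice models and polynomially many calls, the best factor is $\min\{K,n/K\}$, up to $O(\log n)$, for every $K$ (Theorem 1). No complexity assumption is needed.
2. **Mixed logit.** Assume Gap-ETH and $K\le n^c$. A polynomial-time algorithm that knows the model and has a solver of relative error $2^{-K}$ improves on the guarantee of the best single item by at most a constant (Theorem 2).
3. **Explicit classes.** One class of mixed logit models has a fully polynomial-time approximation scheme (FPTAS) without capacity, but no constant-factor approximation with it unless FPT = W[1] (Theorem 3). Another class of random utility models has an approximation scheme without capacity, but under ETH is hard within $n^{1/(\log\log n)^{O(1)}}$ with it (Theorem 4).

The last two theorems apply to every polynomial-time algorithm, whether or not it calls a solver. The penalty of *Deep Assortment Optimization* preserves the optimal value, but on these classes it turns an easy approximation problem into a hard one.

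### 1.1 Literature Review

**Capacity under specific choice models:** The unconstrained Markov chain problem is polynomial (Blanchet et al., 2016). Its capacitated version is APX-hard and has a $(2+\varepsilon)$-approximation (Désir et al., 2020). This constant gap is the closest earlier separation we know. General ranking models and mixed logit models are very hard to approximate (Aouad et al., 2018; Désir et al., 2022), but those instances are already hard without a capacity limit. We borrow from Aouad et al. the use of geometrically growing prices and their encoding of independent sets.

**Methods for general choice models:** Revenue-ordered assortments have tight guarantees for regular models (Berbeglia & Joret, 2020). Other general methods include local search (Jagabathula, 2014) and guided diffusion (Liao et al., 2026). A solver that also accepts a fixed cost for each offered item does give constant-factor capacitated algorithms (Feldman & Paul, 2019; see also Badanidiyuru et al., 2012). Our results show that changing prices cannot replace such costs.

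**Size constraints in subset selection:** Our exact-solver bound hides a random set, as in the value-query lower bounds of Mirrokni et al. (2008) and Svitkina & Fleischer (2011). The additional difficulty here is that a single call optimizes over all assortments. Our last construction builds on the contrast between densest subgraph and densest $k$-subgraph (Gallo et al., 1989; Manurangsi, 2017).

## 2 Preliminaries

### 2.1 Assortment Optimization

Let $V=\{1,\dots,n\}$. A customer offered $S\subseteq V$ buys $j\in S$ with probability $\mathbb P(j\mid S)$ and otherwise buys nothing. For prices $r\ge0$ and a capacity $1\le K\le n$, define
$$R(S)=\sum_{j\in S}r_j\,\mathbb P(j\mid S),\qquad \mathrm{OPT}=\max_S R(S),\qquad \mathrm{OPT}_K=\max_{|S|\le K}R(S).$$
An algorithm has *factor* $a\ge1$ if it earns at least $1/a$ of the relevant optimum.

A model is *regular* if adding an item never raises the probability of another offered item or of no purchase. In a *random utility model*, a customer draws an ordered list of items and buys the first one offered. Such models are regular. They include the *mixed logit* models
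$$\mathbb P(j\mid S)=\sum_m\alpha_m\frac{v_j^m}{v_0^m+\sum_{i\in S}v_i^m}.$$

We write $S_{<j}=\{i\in S:i<j\}$, define $S_{\le j}$ likewise, and put $w(S)=\sum_{j\in S}w_j$. Logarithms are binary.

### 2.2 Solvers

A *choice query* at $S$ returns all the probabilities $\mathbb P(j\mid S)$. A *solver of error* $\varepsilon$ takes any nonnegative price vector and returns an assortment earning at least $(1-\varepsilon)\mathrm{OPT}$ at those prices.

An *exact solver* has error zero. It breaks ties by smallest cardinality and then lexicographically. In a regular model it never offers an item of price zero, so it can also optimize over any subset of $V$.

**Proposition 1 (Elementary rule).** *For a regular model, one exact solver call and $n+1$ choice queries give factor $\min\{K,n/K\}$ for the capacitated problem.*

### 2.3 Complexity Assumptions

ETH asserts that 3SAT on $N$ variables needs time $2^{\Omega(N)}$. We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017).

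**Gap-ETH.** There are $\delta,\xi\in(0,1)$ for which no randomized $O(2^{\delta N})$-time algorithm solves the following problem. Given a 3CNF with $N$ variables and $O(N)$ clauses, decide whether it is satisfiable or every assignment violates at least a $\xi$ fraction of its clauses.

We also use two published hardness results.

**Fact 1 (Lin, 2021).** For every constant $a>1$, it is W[1]-hard, with parameter $K$, to distinguish graphs with a $K$-clique from graphs with no clique of size $K/a$.

**Fact 2 (Manurangsi, 2017).** There is $c_0>0$ such that, under ETH, no polynomial-time algorithm distinguishes the following cases for an $N$-vertex graph and an integer $k$:

- the graph has a $k$-clique;
- every $k$ vertices span at most $N^{-1/(\log\log N)^{c_0}}\binom k2$ edges.

## 3 Exact Solvers for Regular Models

**Theorem 1.** *Fix $n$, $K$ and a randomized algorithm for the capacitated problem that makes at most $Q$ choice queries and exact solver calls in total. Its computation is unrestricted. There are a regular model and prices for which its output $\hat S$ satisfies*
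$$\mathbb E\,R(\hat S)\le\frac{53\,\lceil\log((Q+1)n^2)\rceil}{\min\{K,n/K\}}\;\mathrm{OPT}_K.$$

For polynomial $Q$, this matches Proposition 1 up to $O(\log n)$. At $K=\lfloor\sqrt n\rfloor$, achieving factor $n^{1/2-\varepsilon}$ requires $2^{\Omega(n^\varepsilon)}$ calls.

The hard models have an integer parameter $d\ge1$. Put $p=24dK/n$, suppose $p\le1/2$, and let $\lambda=p/2$. For a hidden set $T\subseteq V$, define
$$q_T(A)=\begin{cases}1-|A|/(2d),&|A|\le d,\\ 1/2,&|A|>d,\ A\subseteq T,\\ p,&\text{otherwise,}\end{cases}\qquad \mathbb P_T(j\mid S)=\lambda^j q_T(S_{<j}).\tag{1}$$

At prices $r_j=\lambda^{-j}$, a hidden set of size $K$ is an excellent small assortment. Offering everything earns still more, so the solver has no reason to reveal $T$. The next lemma shows that this holds, with high probability, at any prices chosen independently of $T$.

**Lemma 1 (Hiding from an exact solver).** *Fix any nonnegative prices, and let $T$ be a uniformly random $K$-subset of $V$. The exact solver gives different answers under $\mathbb P_T$ and $\mathbb P_\varnothing$ with probability at most $n2^{-d}$.*

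The proof shows that if the optimum benefits from $T$, a sampler that knows only the prices finds $d$ members of $T$ far more often than chance allows.

## 4 Mixed Logit Models

### 4.1 Construction

Let $H$ be a graph on $V$, given with a partition into at most $K$ cliques. Its independence number $\alpha(H)$ is then at most $K$. Let $N^-(j)$ be the set of neighbors of $j$ that are smaller than $j$. Put
$$\lambda=\frac{2^{-n}}{24n},\qquad \Lambda=n\lambda^{-n-1},\qquad Z=\Big(1+\frac1K\Big)\sum_{j=1}^n\lambda^j.$$

The mixed logit model $\mathcal M(H,K)$ has two segments for each item $j$:

- a *loyal* segment of weight $\lambda^j/(KZ)$, with list $(j)$;
- a *flexible* segment of weight $\lambda^j/Z$, whose list is $N^-(j)$ in increasing order followed by $j$.

A list of length $L$ gives its entries the attraction values $\Lambda^L,\dots,\Lambda$. The no-purchase option has value $1$, and unlisted items have value $1/\Lambda$. The model has a description of polynomial length.

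Given prices, define
$$w_j=\frac{r_j\lambda^j}{Z},\qquad I(S)=\{j\in S:N^-(j)\cap S=\varnothing\},\qquad F(S)=w(I(S))+\frac{w(S)}K.$$
The set $I(S)$ is independent in $H$.

**Lemma 2.** *Let $\eta=2^{-n}/8$. For all nonnegative prices and all $S$,*
$$(1-\eta)F(S)\le R(S)\le(1+\eta)F(S).$$

When $w\equiv1$ and $|S|\le K$, we have
$$|I(S)|\le F(S)\le|I(S)|+1.\tag{2}$$
So the capacitated problem asks for a large independent set. Without capacity, loyal customers make it costly to withhold many items, and this sharply limits the independent sets worth considering.

### 4.2 Algorithm

For an independent set $J$, let $A(J)=V\setminus\bigcup_{j\in J}N^-(j)$. Fix $\varepsilon\in(0,1)$, and ignore the trivial case $w(V)=0$. Call $j\notin J$ a *candidate for $J$* if $J\cup\{j\}$ is independent and
$$w_j\ge\frac{\varepsilon\,w(V)}{K^2},\qquad w\big(N^-(j)\cap A(J)\big)\le K^2w_j.\tag{3}$$

> **Algorithm 1** Candidate search
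>
> 1. **Input:** $H$, $K$, weights $w$, accuracy $\varepsilon$, depth $t\le K$.
> 2. List every set obtainable from $\varnothing$ by adding a candidate at most $t$ times.
> 3. **Output** the assortment $A(J)$ of largest $F$-value among the listed sets $J$.

**Lemma 3.** *Let $m=\lfloor\log(K^2/\varepsilon)\rfloor+1$. Algorithm 1 lists at most $(2K^3m+1)^t$ sets. If $t=K$, or if no listed set has size $t$, its output has $F$-value at least $(1-\varepsilon)\max_SF(S)$.*

The number of listed sets does not depend on $n$.

### 4.3 Guarantees and Lower Bounds

**Theorem 2.** *Assume Gap-ETH. There is $c>0$ such that the following holds for every polynomial-time computable capacity $K=K(n)$ with $K(n)\le n^c$ for large $n$. Consider a randomized polynomial-time algorithm that receives a mixed logit model and may call a solver of error $2^{-K}$. There is a constant $C$ such that, for infinitely many $n$, some model $\mathcal M(H,K)$, prices and valid solver make it earn less than $(C/K)\mathrm{OPT}_K$ with probability at least $1/3$.*

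The best single item always earns $\mathrm{OPT}_K/K$, so the order of this bound is tight.

Let $\mathcal A$ be the class of models $\mathcal M(H,K)$ with $K^K\le n$.

**Theorem 3.** *The unconstrained problem on $\mathcal A$ has an FPTAS for all nonnegative rational prices. The capacitated problem on $\mathcal A$ has no polynomial-time constant-factor approximation unless FPT = W[1]. Under Gap-ETH, it has none with factor $o(K)$.*

## 5 Extension: An Almost Polynomial Gap

The gap within $\mathcal A$ is at most logarithmic in $n$. A second construction gives a much larger gap, with a weaker approximation scheme.

Take a graph $G$ and an integer $k\ge1$. The items are the $n$ edges of $G$, in a fixed order. Let $U(S)$ be the set of endpoints of the edges in $S$. Put $\lambda=1/(4n^2)$, and let $\gamma=(\log\log n)^{-2}$ for $n\ge16$ and $\gamma=1/4$ otherwise.

A customer has type $j$ with probability $\lambda^j$, and the remaining customers never buy. A customer of type $j$ draws $\theta\sim\mathrm{Gamma}(\gamma,1)$ and marks each vertex independently with probability $1-e^{-\theta/k}$. She lists the edges $i<j$ that have a marked endpoint, in increasing order, and then $j$. Call this class of random utility models $\mathcal B$. Its members are specified by $(G,k)$.

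**Theorem 4.** *For all nonnegative rational prices, the unconstrained problem on $\mathcal B$ has a polynomial-time algorithm earning $(1-O(1/\log\log n))\mathrm{OPT}$. Hence it has a $(1-\varepsilon)$-approximation in time $f(\varepsilon)$ times a fixed polynomial. There is a constant $c_1$ such that, under ETH, no polynomial-time algorithm for the capacitated problem on $\mathcal B$ has factor $n^{1/(\log\log n)^{c_1}}$ for all large $n$.*

## 6 Scope

The hard instances have exponentially spread prices, and for random utility models a wide spread is necessary. If the positive prices lie within a ratio $\rho$, greedily maximizing the purchase probability within each dyadic price range gives factor $O(1+\log\rho)$.

Two questions remain open for random utility models. First, Theorems 2–4 concern approximate solvers, and we have not proved a separation for exact ones. Second, the exponent $c$ in Theorem 2 depends on the Gap-ETH constants, and we do not know whether the loss reaches the order $\sqrt n$ of Theorem 1.

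## References

Anonymous. Deep assortment optimization. Manuscript under double-blind review.

A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 2018.

A. Badanidiyuru, S. Dobzinski, and S. Oren. Optimization with demand oracles. In *EC*, 2012.

G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82(4), 2020.

J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.

P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*, 2017.

A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2), 2020.

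A. Désir, V. Goyal, and J. Zhang. Capacitated assortment optimization: Hardness and approximation. *Operations Research*, 70(2), 2022.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

J. Feldman and A. Paul. Relating the approximability of the fixed cost and space constrained assortment problems. *Production and Operations Management*, 28(5), 2019.

J. Feldman and H. Topaloglu. Capacity constraints across nests in assortment optimization under the nested logit model. *Operations Research*, 63(4), 2015.

G. Gallo, M. Grigoriadis, and R. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1), 1989.

S. Jagabathula. Assortment optimization under general choice. SSRN 2512831, 2014.

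J. Liao, X. Jiang, Z. Tong, E. X. Fang, and V. Tarokh. Diffusion-based data-driven assortment optimization. arXiv:2608.11419, 2026.

B. Lin. Constant approximating $k$-clique is W[1]-hard. In *STOC*, 2021.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

P. Rusmevichientong, Z.-J. M. Shen, and D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

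R. Udwani. Submodular order functions and assortment optimization. In *ICML*, 2023.

## A Proofs

### A.1 Proof of Proposition 1

Regularity gives $R(S)\le\sum_{j\in S}R(\{j\})$, so the best single item earns at least $\mathrm{OPT}_K/K$.

Next take an unconstrained optimum $S^*$ and keep its $K$ items of largest $r_j\mathbb P(j\mid S^*)$, or all its items if there are fewer. Their choice probabilities do not fall, so they earn at least $(K/n)\mathrm{OPT}$.

Use the first assortment if $K\le n/K$, and the second otherwise. □

### A.2 Proofs for Section 3

We first check that (1) is a regular model. The purchase probabilities sum to at most $\sum_j\lambda^j<1$, and $q_T$ is nonincreasing under inclusion. Adding an item $j$ creates sales of at least $p\lambda^j$ and removes sales of at most $\sum_{i>j}\lambda^i\le2\lambda^{j+1}=p\lambda^j$. Thus the no-purchase probability does not rise.

With $w_j=r_j\lambda^j$, the revenue is
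$$R_T(S)=\sum_{j\in S}w_j\,q_T(S_{<j}).$$
In particular, $R_T\ge R_\varnothing$ on every assortment.

#### A.2.1 Proof of Lemma 1

Let $S$ be the solver's answer under $\mathbb P_T$. By the tie-breaking rule, $w_j>0$ on $S$.

Suppose $R_T(S)=R_\varnothing(S)$. Then $S$ is optimal for $R_\varnothing$, and every optimum of $R_\varnothing$ is also an optimum of $R_T$. The fixed tie-breaking rule therefore returns $S$ in both models. It remains to bound the probability that $R_T(S)\ne R_\varnothing(S)$. Call such a set $T$ *bad*.

**Step 1: two comparisons.** Fix a bad $T$. Let $b$ be the largest item of $S$ with $S_{<b}\subseteq T$, and put $X=S_{<b}$. Then $|X|>d$, and every item $j\in S$ after $b$ has $q_T(S_{<j})=p$.

Take any $D\subseteq X$ with $|D|<d$, and let $Y=X\setminus D$. Let $c(D)$ be the number of elements of $X$ that precede $\min Y$. These are the $c(D)$ smallest elements of $D$. Let $a$ be the largest of them, with $a=0$ if $c(D)=0$. Put
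$$E=\{a+1,\dots,b\},\qquad D'=(D\cup\{b\})\cap E.$$
Then $S\cap E$ is the disjoint union of $Y$ and $D'$, and every item of $D'$ comes after $\min Y$.

First compare $S$ with $S\setminus Y$. In the smaller set, an item of $D'$ has some number $h\le d-1$ of predecessors. In $S$ it has at least $h+1$. Its multiplier $q_T$ therefore rises by at least $1/(2d)$ when $Y$ is removed. No remaining item loses, and the removed items earned at most $w(Y)$. Optimality of $S$ gives
$$w(D')\le2d\,w(Y).$$

Next compare $S$ with $S\cup E$. Items up to $a$ are unaffected, and items after $b$ still have multiplier $p$. Every item of $E$ has multiplier at least $p$. Optimality gives
$$p\,w(E)\le w(Y)+w(D').$$

Since $w(Y)>0$, the two inequalities imply
$$\frac{w(Y)}{w(E)}\ge\beta:=\frac p{2d+1}.\tag{4}$$

**Step 2: a sampler that does not know $T$.** Choose $b'$ uniformly from $V$. Independently, choose a uniformly random nondecreasing sequence $(c_1,\dots,c_d)$ in $\{0,\dots,d-1\}$. There are at most $4^d$ such sequences.

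At step $h=1,\dots,d$, let $a'$ be the $c_h$-th smallest item drawn so far, with $a'=0$ if $c_h=0$. Draw an item of $\{a'+1,\dots,b'\}$ with probability proportional to $w$. Abort if a step is undefined. The sampler *succeeds* if it draws $d$ distinct members of $T$.

The draws are independent of $T$, so the overall success probability is at most $(K/n)^d$.

Now condition on a bad $T$. Consider a guided sampler that uses $b'=b$ and $c_h=c(D)$, where $D$ is the set drawn so far. By (4), each draw lies in $X\setminus D$ with probability at least $\beta$. So all $d$ draws do so with probability at least $\beta^d$.

Along each such sequence of draws, the values $c(D)$ are nondecreasing. The unguided sampler picks these values and $b$ with probability at least $1/(n4^d)$. Given that choice, it assigns the sequence of draws the same probability as the guided sampler does. Summing over the sequences, it succeeds with conditional probability at least $\beta^d/(n4^d)$. Hence
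$$\Pr[T\text{ is bad}]\le n\Big(\frac{4K}{n\beta}\Big)^d=n\Big(\frac{2d+1}{6d}\Big)^d\le n2^{-d}.\qquad\square$$

#### A.2.2 Proof of Theorem 1

Let $d=\lceil\log((Q+1)n^2)\rceil$ and $M=\min\{K,n/K\}$. If $p=24dK/n>1/2$, then $53d/M>1$ and the claim is trivial. Otherwise use (1) with a uniformly random $K$-set $T$ and prices $r_j=\lambda^{-j}$. Offering $T$ shows that $\mathrm{OPT}_K\ge K/2$.

Fix the algorithm's random choices and run it on $\mathbb P_\varnothing$. Count its output as one more choice query. This gives at most $Q+1$ queries that do not depend on $T$.

A choice query at $S$ has a different answer under $\mathbb P_T$ only if the first $d+1$ items of $S$ lie in $T$. This has probability at most $(K/n)^{d+1}\le2^{-d}$. Lemma 1 covers solver calls. Thus all answers agree except with probability $(Q+1)n2^{-d}\le1/n$.

When they agree, the algorithm has the same output $\hat S$ in both models, and
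$$R_T(\hat S)=R_\varnothing(\hat S)\le d+1+pK.$$
Averaging over $T$ and the algorithm's random choices,
$$\mathbb E\,\frac{R_T(\hat S)}{\mathrm{OPT}_K}\le\frac{2(d+1)}K+2p+\frac1n\le\frac{4d+48d+d}M.$$
Some fixed $T$ satisfies the same bound. □

### A.3 Proofs for Section 4

#### A.3.1 Proof of Lemma 2

In each segment, the most attractive available option is at least $\Lambda$ times as attractive as each of the at most $n$ others. Replacing logit choice by the rule "buy the first offered item on the list" therefore changes every probability by at most $n/\Lambda=\lambda^{n+1}$.

Under that rule, an offered item $j$ is bought by its loyal segment. It is bought by its flexible segment exactly when $j\in I(S)$. Its only other buyers belong to flexible segments of items $i>j$, whose total weight is at most $2\lambda^{j+1}/Z$. Since $Z\le1$ and $K\le n$,
$$\Big|Z\,\mathbb P(j\mid S)-\lambda^j\Big(\frac1K+\mathbf 1[j\in I(S)]\Big)\Big|\le3\lambda^{j+1}\le\eta\,\frac{\lambda^j}K.$$
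Multiply by $r_j/Z$ and sum over $j\in S$. □

It follows that a $(1-\varepsilon)$-optimal assortment for $F$ is $(1-\varepsilon-2\eta)$-optimal for $R$.

#### A.3.2 Proof of Lemma 3

**Number of sets.** Fix an independent set $J$. All its candidates lie in $A(J)$, and their weights fall into at most $m$ ranges of the form $[u,2u)$.

By (3), a candidate in such a range has fewer than $2K^2$ smaller neighbors among the candidates in that range. Greedy coloring therefore splits those candidates into at most $2K^2$ independent sets, each of size at most $K$. So $J$ has at most $2K^3m$ candidates, which proves the bound on the list.

**Quality.** For independent $J$, put
$$\Psi(J)=w(J)+\frac{w(A(J))}K.$$
Since $J\subseteq I(A(J))$, we have $F(A(J))\ge\Psi(J)$. Since $S\subseteq A(I(S))$, we have $F(S)\le\Psi(I(S))$. Hence $\max F=\max\Psi$.

Let $J^*$ maximize $\Psi$, and order it by nonincreasing weight. Let $J$ be a proper initial segment and $j$ the next item. The inequality $\Psi(J^*)\ge\Psi(J)$ gives
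$$\frac{w(N^-(j)\cap A(J))}K\le\frac{w(A(J)\setminus A(J^*))}K\le w(J^*\setminus J)\le Kw_j.$$
Thus $j$ satisfies the second condition in (3).

Let $J^+$ consist of the members of $J^*$ that satisfy the first condition. Every initial segment of $J^+$ of size at most $t$ is listed. Under either hypothesis of the lemma, $J^+$ itself is therefore listed.

The omitted members of $J^*$ weigh at most $\varepsilon w(V)/K=\varepsilon\Psi(\varnothing)$ in total. Also $A(J^+)\supseteq A(J^*)$. Hence
$$F(A(J^+))\ge\Psi(J^+)\ge(1-\varepsilon)\Psi(J^*).\qquad\square$$

#### A.3.3 Proof of Theorem 2

Let $\delta,\xi$ be the Gap-ETH constants and set $c=\delta\xi/200$. Fix the algorithm. Let $t$ be a large constant, chosen below, and put $C=2(t+1)$.

Suppose that for all large $n$ the algorithm earns at least $(C/K)\mathrm{OPT}_K$ with probability at least $2/3$, for all models $\mathcal M(H,K)$, prices and valid solvers. Then necessarily $K\ge C>t$. We derive an algorithm that contradicts Gap-ETH.

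**The graph.** We use the graph of Feige et al. (1996) on randomly sampled tuples of clauses, a standard device (see Chalermsook et al., 2017). Given a formula on $N$ variables, put
$$\ell=\Big\lceil\frac{3N}{\xi t}\Big\rceil,\qquad n=2^{\lceil N/t\rceil+3\ell},\qquad K=K(n).$$
For large $N$, we have $n\le2^{11N/(\xi t)}$, and so $K\le2^{\delta N/(18t)}$.

Draw $K$ independent tuples, each consisting of $\ell$ independent uniformly random clauses. For each tuple, create a vertex for every assignment to its variables that satisfies all its clauses. Join two vertices if they disagree on a variable.

The vertices of each tuple form a clique, and there are at most $K8^\ell\le n$ vertices in all. Pad to $n$ vertices by adding vertices adjacent to all others. Call the result $H$.

If the formula is satisfiable, then $\alpha(H)=K$. In the other case, an independent set of size $t\ge2$ would give an assignment satisfying $t$ of the tuples. The probability of this is at most
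$$2^NK^te^{-\xi\ell t}\le4^Ne^{-3N}=o(1).$$

**The simulation.** Run the algorithm on $\mathcal M(H,K)$, with prices for which $w\equiv1$. Answer each solver call by Algorithm 1, with depth $t$ and $\varepsilon=2^{-K-1}$. Accept at once if a search lists a set of size $t$. If the run ends with output $\hat S$, accept exactly when $|I(\hat S)|\ge t$.

Acceptance always exhibits an independent set of size $t$. So in the unsatisfiable case we accept with probability $o(1)$.

Until we accept, Lemmas 2 and 3 show that every answer has error at most $2^{-K-1}+2\eta\le2^{-K}$. The simulation thus agrees with a run against a valid solver, namely one that gives our answers on these calls and optimal answers on all others.

In the satisfiable case, $\mathrm{OPT}_K\ge(1-\eta)K$. With probability at least $2/3$, either we accept early or
$$F(\hat S)\ge\frac{1-\eta}{1+\eta}\,C\ge t+1.$$
In the latter event we accept by (2).

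**Running time.** Here $m\le4K$, so each search lists at most $(9K^4)^t\le9^t2^{\delta N/4}$ sets. The total time is $O(n^a2^{\delta N/4})$, where the exponent $a$ depends on the algorithm but not on $t$. Choose $t\ge2$ with $11a/(\xi t)\le\delta/2$. The time is then $O(2^{\delta N})$, which contradicts Gap-ETH. □

#### A.3.4 Proof of Theorem 3

**The FPTAS.** If $\varepsilon<2^{-n}$, enumerate all assortments. Otherwise run Algorithm 1 with accuracy $\varepsilon/2$ and depth $K$. By Lemmas 2 and 3, its output is $(1-\varepsilon)$-optimal.

Since $m^K\le K!\,e^m$ and $K^K\le n$, the number of listed sets is at most
$$(3K^3m)^K\le3^K\,n^3\,K!\,e^m\le3n^5e^m.$$
As $m=O(\log(2K/\varepsilon))$, this is polynomial in $n$ and $1/\varepsilon$.

**Constant-factor hardness.** Given a graph $G$ and a parameter $K$, form $H$ on $V(G)\times\{1,\dots,K\}$. Join distinct vertices $(u,i)$ and $(v,j)$ unless $i\ne j$ and $uv$ is an edge of $G$. Then $H$ is partitioned into $K$ cliques, and $\alpha(H)$ is the minimum of $K$ and the clique number of $G$. Add vertices adjacent to all others until $n\ge K^K$. This takes fixed-parameter time and puts $\mathcal M(H,K)$ in $\mathcal A$.

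Choose prices with $w\equiv1$. If $G$ has a $K$-clique, a factor-$a$ algorithm returns $\hat S$ with $F(\hat S)\ge K/(2a)$. For $K\ge4a$, inequality (2) gives $|I(\hat S)|\ge K/(4a)$, which yields a clique of that size in $G$. Smaller $K$ can be handled by enumeration. By Fact 1, FPT = W[1].

**Factor $o(K)$.** Apply Theorem 2 with $K(n)$ the largest integer satisfying $K^K\le n$. This capacity tends to infinity, and its hard instances belong to $\mathcal A$. □

### A.4 Proof of Theorem 4

A customer of type $j$ marks none of $s$ given vertices with probability
$$g(s)=\mathbb E\,e^{-\theta s/k}=(1+s/k)^{-\gamma}.$$
So she buys an offered item $j$ with probability $g(|U(S_{<j})|)\ge1/(2n)$. The only other types that can buy $j$ have total probability at most $2\lambda^{j+1}$. Put $w_j=r_j\lambda^j$ and
$$\Phi(S)=\sum_{j\in S}w_j\,g(|U(S_{<j})|).$$
Then
$$\Phi(S)\le R(S)\le(1+1/n)\,\Phi(S).\tag{5}$$
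An edge adds at most two vertices and $k\ge1$, so
$$g(|U(S_{<j})|)\le3^\gamma g(|U(S_{\le j})|).\tag{6}$$

#### A.4.1 The Unconstrained Algorithm

For an interval $E$ of items and $\tau>0$, maximizing $w(B)-\tau|U(B)|$ over $B\subseteq E$ is a minimum-cut problem. Parametric minimum cut (Gallo et al., 1989) finds, in polynomial time, a family containing a maximizer for every $\tau$. Compute such a family for each interval, and call its members *blocks*.

Give a sequence of blocks $B_1,B_2,\dots$ from disjoint increasing intervals the score
$$\sum_iw(B_i)\;g\Big(\sum_{h\le i}|U(B_h)|\Big).$$
The score is at most $\Phi(\bigcup_iB_i)$. Dynamic programming maximizes it in polynomial time. The state is the current position and the running sum of the $|U(B_h)|$, which is at most $2n$. It suffices to evaluate $g$ to relative error $1/n$. Output the union of the best sequence.

We now exhibit a sequence of high score. Let $S^*$ maximize $\Phi$, and assume $\Phi(S^*)>0$. Put $L=\lfloor\log(1+2n)\rfloor+1\ge2$. For $0\le i<L$, define
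$$A_i=\{j\in S^*:2^ik\le k+|U(S^*_{\le j})|<2^{i+1}k\},\qquad v_i=2^{-i\gamma}w(A_i),$$
and let $v=\sum_iv_i$. The nonempty sets $A_i$ span disjoint increasing intervals, and $|U(A_i)|\le2^{i+1}k$. By (6),
$$\Phi(S^*)\le3^\gamma v\le2v.$$

Keep the indices with $v_i\ge v/L^2$. Their values sum to at least $(1-1/L)v$. For each kept index, let $B_i$ be a maximizing block for the interval spanned by $A_i$, with
$$\tau_i=\frac{w(A_i)}{2^{i+1}kL}.$$
Write $x_i=w(B_i)/w(A_i)$. Comparing $B_i$ with $A_i$ gives $w(B_i)-\tau_i|U(B_i)|\ge(1-1/L)w(A_i)$. Therefore
$$x_i\ge1-1/L,\qquad |U(B_i)|\le2^{i+1}kLx_i.\tag{7}$$

The ratio $x_i$ cannot be very large, since $B_i$ alone would then beat the optimum. Indeed, by (7) and $\gamma\le1/2$,
$$2L^2v_i\ge\Phi(S^*)\ge\Phi(B_i)\ge x_iv_i(4Lx_i)^{-\gamma}\ge\frac{v_i}2\sqrt{\frac{x_i}L}.$$
Thus $x_i\le16L^5$, and (7) gives $|U(B_i)|\le32\cdot2^ikL^6$. Summing over kept indices $h\le i$,
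$$1+\frac1k\sum_{h\le i}|U(B_h)|\le65\cdot2^iL^6.$$
The score of this sequence is therefore at least
$$(1-1/L)^2(65L^6)^{-\gamma}\,v\ \ge\ (1-1/L)^2(195L^6)^{-\gamma}\,\Phi(S^*).$$

Since $\gamma\log L=O(1/\log\log n)$, inequality (5) gives the stated guarantee. For a given $\varepsilon$, use this algorithm once $n$ exceeds a threshold depending only on $\varepsilon$, and enumerate all assortments below that threshold.

#### A.4.2 Hardness with Capacity

Take an instance $(G,k)$ of Fact 2 with $k\ge2$. Put
$$\zeta=N^{-1/(\log\log N)^{c_0}},\qquad K=\binom k2.$$
If $G$ has fewer than $K$ edges, it has no $k$-clique. Otherwise consider its model in $\mathcal B$, with prices for which $w\equiv1$.

If $G$ has a $k$-clique, its edges form a feasible assortment with $\Phi\ge Kg(k)\ge K/2$.

In the other case, let $M=\zeta^{-1/3}$. Averaging over $k$-subsets shows that any set of at most $Mk$ vertices spans at most $\zeta M^2k^2/2\le2\zeta M^2K$ edges. So an assortment $S$ has at most $2\zeta M^2K$ items $j$ with $|U(S_{\le j})|\le Mk$. By (6), every other item contributes at most $2M^{-\gamma}$. For $|S|\le K$, it follows that
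$$\Phi(S)\le2\zeta M^2K+2M^{-\gamma}K\le4\zeta^{\gamma/3}K.$$

By (5), the values of $\mathrm{OPT}_K$ in the two cases differ by a factor of at least $\zeta^{-\gamma/3}/16$. Since $n\le N^2$, this factor is
$$N^{\Omega(1/(\log\log N)^{c_0+2})}.$$
With $c_1=c_0+3$, it exceeds twice $n^{1/(\log\log n)^{c_1}}$ for all large $n$. Instances with bounded $n$ can be solved by enumeration. An algorithm with factor $n^{1/(\log\log n)^{c_1}}$ would therefore distinguish the two cases of Fact 2, contradicting ETH. □
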